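# The Exact Exponent of Semidefinite Branch and Bound for Max-Cut on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Max-Cut solvers prune a search tree with semidefinite programming (SDP) bounds, which may be solved exactly, predicted by a graph neural network, or strengthened by cutting planes. We determine the size of this tree on dense random graphs, the standard benchmark. For a fixed branching order, it has $2^{(c_\star+o(1))n}$ nodes with high probability. Here $c_\star$ is the value of an explicit scalar max–min problem involving the Parisi constant. It satisfies $0.226<c_\star<0.24$, and numerically $c_\star\approx0.229$. The exponent does not depend on the edge density or the weight distribution. It does not increase when the SDP is replaced by a learned bound with additive error $o(n^{3/2})$. It does not decrease when all triangle inequalities are added, or even all valid inequalities on up to $n^{0.49}$ vertices. With those cuts, every adaptive variable-branching rule still needs $2^{0.164n}$ nodes. The best earlier guarantee we know for branch and bound on such instances is $2^{0.451n}$.

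## 1 Introduction

*Branch and bound* (B&B) with SDP bounds is the leading method for solving dense instances of *Max-Cut* to proven optimality [1–3]. Its cost is the number of nodes times the cost of one bound, and practice pushes on both factors. Classical solvers add cutting planes to shrink the tree. Chen, Qian, Morris, Lodi and Li [4] instead replace the SDP solver by a *graph neural network* (GNN) whose output is dual feasible, which makes each bound cheaper but slightly weaker.

Their experiments, on random graphs with up to 100 vertices, show that learned bounds enlarge the tree only mildly, while triangle inequalities shrink it by orders of magnitude. They name the integration of cuts as a main open direction. Whether either effect persists depends on how the tree grows with $n$. Does an inexact bound eventually cost an exponential factor? Do cuts eventually save one?

**Contributions** We answer both questions for a fixed branching order by computing the growth rate.

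1. SDP-based B&B evaluates $2^{(c_\star+o(1))n}$ nodes, for an explicit constant $c_\star<0.24$ (Theorems 2.1 and 2.2).
2. Every dual-feasible bound with error $o(n^{3/2})$ has the same exponent. This accuracy scale is sharp.
3. Cutting planes on up to $n^{0.49}$ vertices each leave the exponent unchanged.
4. No variable-selection rule, learned or otherwise, brings the exponent below $0.164$ (Theorem 2.3).

*In this setting, an accurate neural surrogate for the basic SDP loses only a subexponential factor against branch and cut with all local cuts.*

### 1.1 Related work

**Learned SDP bounds** Yau et al. [5] align GNNs with low-rank SDP algorithms. Qian and Morris [6] and Chen et al. [4] study the expressivity needed to represent SDP solutions. These works do not bound the search tree. Our results depend only on the validity and accuracy of the bound, so they apply to any architecture.

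**Size of B&B trees** The closest result is due to Montanaro [7]. For Gaussian weights, he proves that B&B with a combinatorial bound uses at most $2^{0.451n}$ nodes on most instances, and he estimates its true growth as $2^{0.371n}$. In the worst case, Williams' algorithm [8] takes time about $2^{0.79n}$. Dey, Dubey and Molinaro [9] prove polynomial bounds for random binary programs with few constraints. Cocco and Monasson [10] derive backtracking exponents for random satisfiability by physics methods. All our statements concern search that *proves* optimality.

**Relaxations of random instances** At the root, the SDP value is known [11], and high-degree sum-of-squares relaxations do not improve it [12]. There is evidence that better certificates take nearly exponential time to find [13]. The tree size, however, depends on exponentially many subproblems at once, and exponentially atypical ones dominate it. Javanmard, Montanari and Ricci-Tersenghi [14] derived non-rigorous cavity equations for SDPs with a distinguished direction. Our single-site problem is an exponentially tilted form of theirs.

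**Spin-glass methods** We borrow several ideas:

- the rank reduction of [11];
- Gaussian comparison for exponential moments [15, 16];
- sequential Gaussian conditioning [17] with martingale increments [18], which also describe upper deviations of Ising ground states [19];
- Frieze's use of concentration to boost a second-moment bound [20];
- Lindeberg's method [21], and the sign symmetry used for bisections in [22].

### 1.2 Background

**The Max-Cut problem** The weights $w_{ij}$, $i<j$, are i.i.d. with mean $\bar w\ge0$ and variance $\varsigma^2>0$. Their law is bounded or Gaussian and does not depend on $n$. This includes $G(n,p)$ for fixed $p\in(0,1)$, with or without random weights. Put $W_{ij}=(\bar w-w_{ij})/(\varsigma\sqrt n)$ and $W_{ii}=0$, and let $J$ be the all-ones matrix. For symmetric $X$ with unit diagonal,

$$\frac12\sum_{i<j}w_{ij}(1-X_{ij})=\mathrm{const}+\frac{\varsigma\sqrt n}{2}\,h(X),\qquad h(X):=\frac12\langle W,X\rangle-\frac{\bar w}{2\varsigma\sqrt n}\langle J,X\rangle .$$

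We measure values by $h$. Thus an error of $o(n)$ means an error of $o(n^{3/2})$ in cut weight.

The optimum $\mathrm{OPT}:=\max_{\sigma\in\{\pm1\}^n}h(\sigma\sigma^\top)$ is $(P_\star+o(1))n$ with high probability (w.h.p.). Here $P_\star=0.76316\ldots$ is the *Parisi constant* [23, 24]; see also Lemma B.4. As in [7], we take its value from the published numerical evaluations [25, 26]. We use only that

$$0.763<P_\star<0.7632. \tag{1}$$

**Semidefinite relaxation** A *node* $v=(S,x)$ fixes the signs $x\in\{\pm1\}^S$. Its bound is

$$\mathrm{SDP}(v):=\max\{h(X): X\succeq0,\ X_{ii}=1,\ X_{S,S}=xx^\top\},$$

which is the basic relaxation of the contracted graph. The bound $\mathrm{SDP}^+(v)$ also requires every principal submatrix of order at most $n^{0.49}$ to lie in the cut polytope $\mathrm{conv}\{\sigma\sigma^\top\}$. For large $n$, this imposes all triangle, pentagonal and heptagonal inequalities. We have $\mathrm{SDP}^+\le\mathrm{SDP}$, and neither bound increases from a node to its child.

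**Branch and bound** A *valid bound* $U$ assigns to each node a number at least as large as its best cut, and is exact when $S=[n]$. Any dual-feasible prediction satisfies $U\ge\mathrm{SDP}$. Let $T(U)$ be the number of nodes evaluated by best-bound-first search, as in [4]. We use two properties of this search. It branches only on nodes with $U\ge\mathrm{OPT}$, and it never prunes a node with $U\ge\mathrm{OPT}+1$. Except in Theorem 2.3, variables are fixed in the order $1,\dots,n$.

## 2 The size of the search tree

### 2.1 The exponent

For $t,\mu\ge0$, define

$$f(z,s):=\exp\max_{|m|\le1}\Big[t\big(mz+\sqrt{s(1-m^2)}\big)+\mu(1-m^2)\Big].$$

With $Z$ standard normal, $q\in[0,1]$ and a threshold $u$, put

$$\Lambda(q,t,\mu):=\ln\mathbb E f(\sqrt q Z,1-q)-\frac{t^2q}{2}-\ln2,$$

$$\Psi(q,t,\mu):=\ln2-tu+\frac{t^2(2q-q^2)}4-\mu(1-q),$$

$$R(u):=\max_{0\le q\le0.59}\ \min\big\{\Psi:\ 0\le t\le0.85,\ \mu\ge0,\ \Lambda\le0\big\},\qquad c_\star:=\frac{R(P_\star)}{\ln 2}. \tag{2}$$

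Here $m$ is the component of an SDP vector along the direction of the fixed vertices, and $q$ is its mean square. The parameter $t$ tilts towards nodes with large bounds, and $\mu$ is the multiplier for $q$. The condition $\Lambda\le0$ says that a free vertex contributes no more than a branched one. The two cutoffs isolate the relevant saddle point.

**Theorem 2.1.** *On $[0.763,0.7632]$, the function $R$ is continuous and strictly decreasing, and $0.226<R/\ln2<0.24$. Fix $u$ in this interval, $\Delta\ge0$ and $\varepsilon>0$. Then w.h.p.:*

1. *at most $e^{(R(u)+1.1\Delta+\varepsilon)n}$ nodes have $\mathrm{SDP}(v)\ge(u-\Delta)n$;*
2. *at least $e^{(R(u)-\varepsilon)n}$ nodes have $\mathrm{SDP}^+(v)\ge(u-\varepsilon)n$.*

The two counts match because the dominant nodes have near-optimal solutions of the form $mm^\top+Y$, where $Y$ has tiny off-diagonal entries. For the upper bound, we show that a second large eigenvalue costs more probability than it gains. For the lower bound, we construct $m$ under a change of measure and apply the second-moment method. We then complete $m$ by a matrix $Y$ that local cuts cannot exclude.

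### 2.2 Learned bounds and cutting planes

**Theorem 2.2.** *Fix $\varepsilon,\Delta>0$. W.h.p., the following hold for all valid bounds $U$, where the hypotheses concern all nodes with $S\ne[n]$.*

1. *If $U\le\mathrm{SDP}+\Delta n$, then $T(U)\le2^{(c_\star+1.6\Delta+\varepsilon)n}$.*
2. *If $U\ge\mathrm{SDP}^+$, then $T(U)\ge2^{(c_\star-\varepsilon)n}$.*
3. *If $U\ge\mathrm{SDP}^++\Delta n$, then $T(U)\ge2^{c'n}$ for some $c'=c'(\Delta)>c_\star$.*

*In particular, $T(U)=2^{(c_\star+o(1))n}$ whenever $\mathrm{SDP}^+\le U\le\mathrm{SDP}+o(n)$.*

The last statement covers the exact SDP, branch and cut with local cuts, and every dual-feasible predictor with uniform error $o(n^{3/2})$ in cut weight. On $G(n,1/2)$, this is a relative objective gap of $o(n^{-1/2})$.

Each SDP can be solved to this accuracy in polynomial time. Hence there is an always-correct Max-Cut algorithm that runs in time $O(2^{0.24n})$ w.h.p. and outputs a proof of optimality.

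### 2.3 Adaptive branching

**Theorem 2.3.** *Let the branching variable at each node be chosen by an arbitrary rule with full knowledge of the instance, and let $U\ge\mathrm{SDP}^+$. Then w.h.p.*

$$T(U)\ge2^{(1-P_\star^{2/3}-o(1))n}\ge2^{0.164n}.$$

All proofs are in Appendix B.

## 3 Numerical study

Nothing in this section is used in the proofs. Evaluating (2) by Gaussian quadrature gives $c_\star\approx0.229$, attained near $q=0.44$, $t=0.72$, $\mu=0.13$. The dominant nodes have depth about $n/4$.

The table shows the mean node counts reported in [4] for $G(n,1/2)$. Its last column is the slope of $\log_2T$ between $n=80$ and $n=100$.

| Bound | $n=60$ | $n=80$ | $n=100$ | Slope |
|---|---|---|---|---|
| Exact SDP | 3,566 | 49,128 | 1,087,290 | 0.223 |
| GNN | 4,562 | 53,975 | 1,272,801 | 0.228 |
| SDP with triangle cuts | 7 | 49 | 390 | 0.150 |

The first two slopes are close to $c_\star$, while cuts still help greatly at these sizes. The runs use adaptive branching, so the comparison is only indicative.

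## 4 Conclusion

We determined the growth rate of SDP-based branch and bound on dense random Max-Cut instances with a fixed branching order. The same rate governs exact bounds, accurate learned bounds, and bounds strengthened by all local cuts. To lower it, one must change the branching or use nonlocal inequalities.

**Limitations and possible future directions** For the best adaptive rule, we only locate the exponent between $0.164$ and $c_\star$. Theorem 2.2 assumes that the predictor is accurate at every node, and we do not prove that training achieves this. Theorem 2.1 is unconditional, while its application at $u=P_\star$ uses the numerically established fact (1). Sparse random graphs are not covered.

## A Extended Background

For $V\in\mathbb R^{n\times d}$, write $H(V)=\frac12\langle W,VV^\top\rangle$ and $Q_V=V^\top V/n$. A *GOE matrix* is symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. The symbol $o_\delta(1)$ denotes a quantity that vanishes as $n\to\infty$ and then $\delta\to0$. We use four standard facts [27, 28].

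**Fact 1** We have $\|W\|\le3$ with probability $1-e^{-\Omega(n)}$.

**Fact 2** A convex $O(1)$-Lipschitz function of i.i.d. bounded or Gaussian variables deviates from its mean by more than $y$ with probability $O(e^{-\Omega(y^2)})$.

**Fact 3 (Slepian)** Let $A,B$ be continuous centered Gaussian processes on a compact set, with equal variances and $\mathbb EA_VA_{V'}\ge\mathbb EB_VB_{V'}$. For any continuous deterministic $g$, the variable $\max(A+g)$ is stochastically dominated by $\max(B+g)$.

**Fact 4** Fix $k$, and let $D_0,\dots,D_k$ be bounded deterministic diagonal matrices. Wigner's walk count shows that $\mathbb E[D_0WD_1\cdots WD_k]$ has off-diagonal entries $O(1/n)$. Up to $O(n^{-1/2})$, its diagonal is the sum over non-crossing pairings of the $W$'s, where an innermost pair $WDW$ is replaced by $(\operatorname{tr}D/n)I$.

Equivalently, give $\mathbb R^n$ the averaged inner product and act on $\bigoplus_{j\ge1}(\mathbb R^n)^{\otimes j}$. Diagonal matrices act on the first factor, and

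$$W(a_0\otimes a_1\otimes\cdots)=\mathbf 1\otimes a_0\otimes a_1\otimes\cdots+\operatorname{avg}(a_0)\,a_1\otimes\cdots,$$

where the second term is absent for $j=1$. The pairing sum is the $j=1$ component of the product applied to $\mathbf 1$.

## B Omitted proofs

### B.1 The scalar problem

Fix $u\in[0.763,0.7632]$. For $t>0$ and $q<1$, put

$$\tau=\sqrt{1-q},\qquad\nu=\mu/t,\qquad\ell=\tau+2\nu,\qquad\ell_0=0.96,\qquad f(z)=f(z,\tau^2).$$

The maximizer $m=m(z)$ in the definition of $f(z)$ is odd. With $c=\sqrt{1-m^2}$,

$$z=m\Big(2\nu+\frac\tau c\Big),\qquad(\ln f)'=tm,\qquad\chi:=m'=\frac{c^3}{\tau+2\nu c^3}\le\frac c\tau. \tag{3}$$

For a function of $z$, let $\langle\cdot\rangle$ denote its mean under $N(0,q)$ reweighted by $f$. The envelope theorem and the heat equation give

$$\partial_\mu\Lambda=\langle c^2\rangle,\qquad\partial_t\Lambda=\langle mz+\tau c\rangle-tq,\qquad\partial_q\Lambda=-\frac t2\Big\langle\frac c\tau-\chi\Big\rangle-\frac{t^2}2\langle c^2\rangle<0. \tag{4}$$

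We also use that

$$c\mapsto\frac{c}{1+\kappa c^3}\ \text{ increases on }[0,1]\text{ whenever }0\le\kappa\le\tfrac12. \tag{5}$$

**Lemma B.1.** *Let $\ell'\ge\tau$, $t\ell'\le1$ and $t\ell'^2\le3\tau/2$.*

1. *If $\ell\ge\ell'$, then $f(z)/\cosh(z\sqrt{t/\ell'})$ is nonincreasing in $|z|$.*
2. *If $\ell\le\ell'$, then $\Lambda\le\frac t2(\tau+\ell'+q/\ell')-\frac{t^2q}2-\ln2$.*

*Proof.* Put $\omega=\sqrt{t/\ell'}$ and $b_k=\binom{2k}k4^{-k}$, so that $(2k+1)b_k\ge3/2$ for $k\ge1$. For $z\ge0$ and $\ell\ge\ell'$, (3) gives

$$z=\ell m+\tau\sum_{k\ge1}b_km^{2k+1}\ge\ell'\sum_{k\ge0}\frac{(t\ell')^km^{2k+1}}{2k+1}=\frac1\omega\operatorname{artanh}\frac{tm}\omega .$$

Thus $tm\le\omega\tanh\omega z$, which is the first claim. For $\ell=\ell'$, it yields $f(z)\le e^{t(\tau+\ell')/2}\cosh\omega z$. Taking expectations proves the second claim, since $\Lambda$ increases with $\mu$. ∎

**Lemma B.2.**

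1. *We have $0.1567<R(u)<0.24\ln2$.*
2. *For every $q\in[0.59,1]$, some $t\in(0,1.1]$ has $\Lambda(q,t,0)\le0$ and $\Psi(q,t,0)<0.1566$.*

*Proof.* **Lower bound.** Take $q=0.392$ and $\theta^2=\frac12\ln\frac53$. In the Gibbs variational inequality for $\ln\mathbb Ef$, use $z=1.1\sqrt qZ$ and the trial value $m=\sin\theta Z$. Then $\mathbb E(1-m^2)=0.8$, and

$$\ln\mathbb Ef\ge t\,(0.6)^{1/4}\big(1.1\sqrt q\,\theta+\tau\big)+0.8\mu-\tfrac12(0.21-\ln1.21).$$

Since $0.76\cdot0.8=1-q$, the variable $\mu$ cancels in $\Psi+0.76\Lambda$. Every feasible pair therefore satisfies

$$\Psi\ge\Psi+0.76\Lambda\ge0.15899-0.008828\,t+0.008624\,t^2>0.1567 .$$

**Upper bound.** The pair $(t,\mu)=(0,\ln2)$ gives $\Psi=q\ln2$, which handles $q<0.24$.

For $q\in[0.24,0.59]$, take $\ell=9/8$, $a=(\tau+\ell+q/\ell)/2$ and $\bar t=0.63+0.21q$. On this range $\tau\ge1-q/2-0.19q^2$, so

$$\bar ta-\bar t^{\,2}q/2\ge\bar t\,(1.0625-0.121q-0.2q^2)>\ln2 .$$

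For the last step, the cubic is concave and exceeds $0.694$ at both endpoints. Hence $ta-t^2q/2=\ln2$ for some $t\le\bar t$. This pair is feasible by Lemma B.1.

Substitute this expression for $\ln2$ into $\Psi$, and use $\tau(1-q/2)\le1-q+q^2/8$. We get

$$\Psi=t\Big(\tau\big(1-\tfrac q2\big)+\tfrac{145}{144}q-u\Big)-\frac{t^2q^2}4\le t\Big(0.237+0.007q+\frac{q^2}8\Big)-\frac{t^2q^2}4 .$$

The right side increases in $t\le\bar t$, so

$$\Psi\le(0.63+0.21q)(0.237+0.007q-0.0325q^2-0.0525q^3).$$

This polynomial is concave on the range. At $q=\frac12$, its value is below $0.16598$ and its slope has modulus below $0.0003$. Thus $\Psi<0.1661<0.24\ln2$.

**Large $q$.** For $\mu=0$ we have $f=e^{t\sqrt y}$, where $y=1-q+qZ^2$. The three-point Gauss rule for $Z^2$ has as nodes the roots $0.380327$, $3.568985$, $11.050687$ of $x^3-15x^2+45x-15$. Its weights are $0.817657$, $0.177231$, $0.005112$. Let $\mathcal Q$ be its value on $f$.

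Write $f=2\cosh(t\sqrt y)-e^{-t\sqrt y}$. The rule underestimates the mean of $e^{-t\sqrt y}$, whose sixth derivative in $y$ is positive. It is exact on $y^k$ for $k\le5$, and $\mathbb Ey^k\le(2k-1)!!$ by convexity. For $t\le1.1$, it follows that

$$\mathbb Ef\le\mathcal Q+2\sum_{k\ge6}\frac{(t^2/2)^k}{k!}\le\mathcal Q+0.0002 .$$

For fixed $t$, the function $\Lambda$ decreases in $q$ and $\Psi$ increases in $q$. So it suffices to check $\Lambda$ at the left end and $\Psi$ at the right end of each interval below.

| $q$ | $t$ | $\mathcal Q$ (left) | $2e^{t^2q/2}$ (left) | $\Psi$ (right, $u=0.763$) |
|---|---|---|---|---|
| $[0.59,0.60]$ | 0.9535 | 2.6145 | 2.6152 | 0.15655 |
| $[0.60,0.616]$ | 0.9615 | 2.6382 | 2.6392 | 0.15656 |
| $[0.616,0.64]$ | 0.975 | 2.6791 | 2.6803 | 0.15608 |
| $[0.64,0.68]$ | 0.996 | 2.7449 | 2.7472 | 0.15581 |
| $[0.68,0.76]$ | 1.035 | 2.8746 | 2.8788 | 0.15582 |
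| $[0.76,1]$ | 1.1 | 3.1228 | 3.1675 | 0.15635 |

This proves the second claim. ∎

**Lemma B.3.** *For $q\in[0.226,0.59]$, every inner minimizer in (2) has $t>0$. Moreover, there is a point $(q,t,\mu)$ with $q\in(0.226,0.59]$, $0<t<0.82$, $\ell\ge\ell_0$, $\Lambda=0$ and $\Psi=R(u)$. With $\beta:=\tau^2/\langle c^2\rangle$ and $\alpha:=1-\beta$, this point satisfies*

$$u=\beta\langle mz+\tau c\rangle+\alpha tq-tq^2/2. \tag{6}$$

*Proof.* On the domain of (2), $\Lambda$ strictly increases in $\mu$. It also strictly increases in $t$, because $mz+\tau c\ge\tau>tq$. Since $\Lambda(q,0,0)<0$, the compact feasible sets vary continuously with $q$. So the inner minimum is continuous in $q$, and every minimizer has $\Lambda=0$.

At $t=0$, the derivative of $\Psi$ in $t$ along the curve $\Lambda=0$ is $\tau^3-u$. This is negative for $q\ge0.226$, which proves the first claim.

**Optimality in $q$.** Let $q$ be an outer maximizer. As $R(u)\le q\ln2$, we have $q>0.226$. Take $q_k\uparrow q$, with minimizers $(t_k,\mu_k)$ converging to a minimizer $(t,\mu)$ at $q$.

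Keep $t_k$ fixed and follow the curve $\Lambda=0$ from $q_k$ to $q$. By (4), $\mu$ increases along it, so the curve is feasible. The value of $\Psi$ starts at most at $R(u)$ and ends at least at $R(u)$. Its derivative is $\mu-\frac{t\beta}2\langle c/\tau-\chi\rangle$, so this quantity is nonnegative at the limit point.

Put $\kappa=2\nu/\tau$, and let $\mathbb E_*$ be the mean under $N(0,q)$ reweighted by $c^2f$. The inequality becomes

$$\mathbb E_*D\le\frac{\kappa^2}{1+\kappa},\qquad D:=\frac1c-1+\frac1{1+\kappa}-\frac c{1+\kappa c^3}. \tag{7}$$

**The bound $\ell\ge\ell_0$.** Suppose $\ell<\ell_0$. Since $\tau>0.64$, we have $\kappa<\frac12$. Lemma B.1 and $\tau\le1-q/2$ give

$$\ln2\le0.98t+tq(0.271-t/2),$$

which forces $t>0.7$.

We claim that $D\ge\min\{z^2/(2\ell^2),\,7/6\}$. By (5), $D$ decreases in $c$, and $D\ge7/6$ at $c=\frac12$. For $c\ge\frac12$, put $d=1-c$ and $\rho=\kappa/(1+\kappa)\le\frac13$. Then

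$$\frac cd\,D=1+\frac{c\,\big(1-3\rho+\rho d(2+c)\big)}{1+\kappa c^3}\ge1+\tfrac12\Big(1-\tfrac{3\rho}{16}\Big)\cdot2d\Big(1-\tfrac{7\rho}4\Big)\ge1+d-2\rho d,$$

$$\frac cd\cdot\frac{z^2}{2\ell^2}=\frac{1+c}{2c}(1-\rho d)^2\le(1+d)(1-\rho d)^2\le1+d-2\rho d .$$

The first line uses (5) at $c=\frac12$, and $1-3\rho\ge2d(1-3\rho)$. This proves the claim.

For $z\ge0$, (3) and (5) give

$$(\ln(c^2f))'\ge-m(2/\ell-t)\ge-z(2-t\ell)/\ell^2 .$$

So under $\mathbb E_*$, the variable $|z|/\ell$ stochastically dominates the modulus of a centered Gaussian of variance

$$\frac1{\ell^2/q+2-t\ell}\ \ge\ \lambda:=\frac1{0.9216/q+1.328}.$$

Here $\lambda<0.347$. Since $\mathbb E(Z^2-y^2)_+\le4\,\mathbb P(Z>y)<0.02$ for $y\ge2.59$, we obtain $\mathbb E_*D\ge0.49\lambda$. On the other hand,

$$\frac{\kappa^2}{(1+\kappa)\lambda}\le\frac{\ell_0-\tau}{1-\tau}\cdot\frac{\ell_0-\tau}{\tau(1+\tau)}\cdot\frac{0.9216+1.328q}{\ell_0}.$$

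Each factor increases with $q$, and the product is below $0.482$ at $q=0.59$. This contradicts (7).

**Optimality in $t$.** Now $\ell\ge\ell_0>\tau$, so $\mu>0$ and

$$\Psi\le\ln2-0.763t+\frac{t^2(1-\tau^4)}4-\frac{t\tau^2(\ell_0-\tau)}2 .$$

For $t\in[0.82,0.85]$, the right side decreases in both $t$ and $\tau$. At $t=0.82$ and $\tau^2=0.41$, it is below $0.154<R(u)$. Hence $t<0.82$, and the minimizer is interior. The Lagrange condition $\partial_t\Psi+\beta\,\partial_t\Lambda=0$ is (6). ∎

The function $R$ is $0.85$-Lipschitz by its definition. It is strictly decreasing because, at a maximizing $q$, no minimizer has $t=0$. With Lemma B.2, this proves the first sentence of Theorem 2.1.

### B.2 Three general lemmas

Consider at most $2^{n+1}$ nonempty compact sets $\mathcal V_v\subset\mathbb R^{n\times d}$ of matrices whose rows have norm at most one. For a continuous deterministic $g$, put

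$$B_v=\max_{\mathcal V_v}(H+g),\qquad N_W(y)=\#\{v:B_v\ge yn\}.$$

**Lemma B.4 (universality).** *Let each of $W,W'$ be GOE or as in Section 1.2. For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, $d$ and the two laws, such that for $r\ge2\varepsilon$ and large $n$,*

$$\mathbb P\big(N_W(y)\ge e^{rn}\big)\ge e^{-\eta n}\ \Longrightarrow\ \mathbb P\big(N_{W'}(y-\varepsilon)\ge e^{(r-\varepsilon)n}\big)\ge1-e^{-\eta n}.$$

*Also, $\mathrm{OPT}/n\to P_\star$ in probability.*

*Proof.* A GOE diagonal changes $H$ by more than $\varepsilon n/8$ with probability only $e^{-\Omega(n^2)}$, so we discard it.

Put $\varepsilon'=\varepsilon/4$. Partition each $\mathcal V_v$ by a fine grid, and keep a maximizer of $g$ from each cell. This leaves at most $e^{Cn}$ points, with $C=C(\varepsilon,d)$. On $\|W\|\le3$, it lowers $B_v$ by at most $\varepsilon'n$. With $\lambda=(C+1)/\varepsilon'$ and sums over the kept points, define

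$$\tilde B_v=\frac1\lambda\ln\sum_Ve^{\lambda(H+g)(V)},\qquad F=\ln\sum_v\frac1{1+e^{-\lambda(\tilde B_v-(y-\varepsilon')n)}}.$$

On $\|W\|\le3$, we have $N_W(y)/2\le e^F\le N_W(y-2\varepsilon')+1$.

For $j\le3$, the $j$-th derivative of $F$ in any one entry of $\sqrt nW$ is $O(n^{-j/2})$. Replacing entries one at a time and expanding to third order gives $\mathbb EF(W)-\mathbb EF(W')=O(\sqrt n)$. Bounded differences, or Gaussian concentration, give $\mathbb P(|F-\mathbb EF|>\varepsilon'n)=e^{-\Omega(n)}$. Together with Fact 1, this proves the implication.

The same argument, applied to one $\tilde B_v$, shows that $B_v(W)-B_v(W')=o(n)$ in probability. For Gaussian $W$, we have $\max_\sigma H(\sigma)/n\to P_\star$. By sign symmetry, the maximizer is uniformly distributed, so it has $|\sum_i\sigma_i|\le n^{2/3}$ w.h.p. On such vectors $h=H-o(n)$, and $h\le H$ always. Transferring both the restricted and the unrestricted maximum proves the last claim. ∎

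**Lemma B.5 (comparison).** *Let $W$ be GOE, $d$ fixed and $0\le t\le2$. Let $\mathcal V\subset\mathbb R^{n\times d}$ be compact, with rows of norm at most two. Suppose $\|Q_V-Q\|_F\le\delta$ on $\mathcal V$ for some $Q\succeq0$, and let $g=O(n)$ be continuous. If $z_1,\dots,z_n$ are independent $N(0,Q)$ vectors, then, uniformly in $\mathcal V$ and $Q$,*

$$\mathbb Ee^{t\max_{\mathcal V}(H+g)}\le e^{-nt^2\|Q\|_F^2/4+no_\delta(1)}\ \mathbb Ee^{t\max_{\mathcal V}(\sum_i\langle z_i,V_i\rangle+g)} .$$

*Proof.* Let $\Gamma\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{n\times d}$ have independent standard normal entries. Put

$$A_V=H(V)+\sqrt{n/2}\,\langle\Gamma,Q_V\rangle,\qquad B_V=\langle G,VQ_V^{1/2}\rangle .$$

With $O=V^\top V'/n$,

$$\mathbb EA_VA_{V'}-\mathbb EB_VB_{V'}=\frac n2\big\|O-Q_V^{1/2}Q_{V'}^{1/2}\big\|_F^2 .$$

This is nonnegative and vanishes for $V=V'$, so Fact 3 applies.

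On the $A$ side, $\langle\Gamma,Q_V\rangle\ge\langle\Gamma,Q\rangle-\delta\|\Gamma\|_F$. A Gaussian shift and Jensen's inequality show that this independent term contributes a factor of at least $e^{nt^2\|Q\|_F^2/4-O(\delta n)}$.

On the $B$ side, restricting to $\|G\|_F\le C\sqrt n$, for a large constant $C$, loses at most a factor two. There, replacing $Q_V^{1/2}$ by $Q^{1/2}$ costs $O(\sqrt\delta\,n)$. ∎

Call $m\in[-1,1]^n$ a *balanced extension* of $(S,x)$ if $m_S=x$ and both $|\sum_im_i|$ and $|\sum_{i\in S}x_i|$ are at most $n^{2/3}$.

**Lemma B.6 (completion).** *Fix $\varepsilon>0$. W.h.p., for every $S\subseteq[n]$, every $x$ and every balanced extension $m$,*

$$\mathrm{SDP}^+(S,x)\ge H(m)+\sqrt{1-\|m\|^2/n}\ \sum_i\sqrt{1-m_i^2}-\varepsilon n .$$

*Proof.* It suffices to prove this with error $O(\varepsilon)n$. In this proof, put $c_i=\sqrt{1-m_i^2}$, $C=\operatorname{Diag}(c)$, $\bar c=\operatorname{avg}(c)$ and $\tau^2=\operatorname{avg}(c^2)$. If $\tau<\varepsilon$, take $Y'=0$ in the last step. So assume $\tau\ge\varepsilon$.

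**The matrix $Y$.** Let $K=\lceil1/\varepsilon\rceil$, $U_{-1}=0$, $U_0=C$, and

$$U_{k+1}=\tau^{-1}C\Big(WU_k-\frac{\bar c}\tau U_{k-1}\Big),\qquad Y=\frac1K\Big(\sum_{k<K}U_k\Big)^2 .$$

We have $U_k=C^{1/2}p_kC^{1/2}$. Here $p_k$ is the sum of all words of weight $k$ in the letters $C^{1/2}WC^{1/2}/\tau$, of weight one, and $-\bar cC/\tau^2$, of weight two. So $U_k$ is symmetric and $Y\succeq0$. The rows of $Y$ in $S$ vanish, and $\|Y\|=O_\varepsilon(1)$ when $\|W\|\le3$.

In the representation of Fact 4, induction gives $U_k\mathbf 1=\tau^{-k}c^{\otimes(k+1)}$. Hence, for fixed $c$,

$$\mathbb EY_{ii}=c_i^2+O(n^{-1/2}),\qquad\mathbb EY_{ij}=O(1/n)\ \ (i\ne j),\qquad\tfrac12\mathbb E\langle W,Y\rangle=\big(1-\tfrac1K\big)\tau\bar cn+O(\sqrt n).$$

**Uniformity in $c$.** Let $\Pi$ be a signed partial permutation matrix. View $\langle\Pi,Y\rangle$ and $\langle W,Y\rangle$ as functions of the entries of $\sqrt nW$. On the convex set $\|W\|\le3$, they have gradient $O(1)$ and Hessian $O(1/n)$.

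Adding a multiple of $\|W\|_F^2$ shows that each is a difference of two convex $O(1)$-Lipschitz functions on that set. These extend to convex Lipschitz functions on the whole space. By Fact 1, passing to the extensions changes the means by $o(1)$. By Fact 2, a deviation of an extension by $n^{0.501}$ has probability $e^{-\Omega(n^{1.002})}$.

Take a union bound over the $e^{O(n\log n)}$ choices of $\Pi$ and of $c$ in a grid of mesh $1/n$. Since $Y$ is Lipschitz in $c$, w.h.p. all $c$ and $\Pi$ satisfy

$$|\langle\Pi,Y-C^2\rangle|\le2n^{0.501},\qquad\tfrac12\langle W,Y\rangle\ge\tau\bar cn-2\varepsilon n .$$

Choose a maximal set of entries of $Y-C^2$ that exceed $n^{-0.495}$ in modulus and lie in distinct rows and columns. It has at most $2n^{0.996}$ members. Set the row and column of every index involved to zero in $Y$. The result $Y'$ satisfies

$$Y'\succeq0,\qquad|Y'_{ij}|\le n^{-0.495}\ \ (i\ne j),\qquad Y'_{ii}\le c_i^2+n^{-0.495},\qquad\langle W,Y'-Y\rangle=o(n).$$

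**Feasibility.** Extend $x$ by zeros to $\bar x\in\mathbb R^n$, and put

$$X=(1-\varepsilon)(mm^\top+Y')+\varepsilon\bar x\bar x^\top+D .$$

Here $D$ is the diagonal matrix that makes $X_{ii}=1$, and it is nonnegative for large $n$. Then $X\succeq0$, $X_{S,S}=xx^\top$ and $\langle J,X\rangle=O(n^{4/3})$. So $h(X)$ has the required value.

It remains to realize $X$ on a set $A$ with $|A|\le r:=\lfloor n^{0.49}\rfloor$ by random signs. Split the pairs of $A\setminus S$ into $r$ matchings.

- With probability $1-\varepsilon$, draw independent signs with means $m_i$.
- Otherwise, use $x$ on $S$ and pick one of the matchings uniformly. Draw its pairs independently, with mean zero and correlation $r(1-\varepsilon)Y'_{ij}/\varepsilon=o(1)$. Draw all other signs independently and uniformly.

The resulting second moments are exactly $X_{ij}$. ∎

### B.3 Proof of Theorem 2.1, upper bound

The next lemma shows that large eigenvalues transverse to the fixed direction $e_0$ do not pay for themselves.

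**Lemma B.7.** *Let $\alpha\ge0.226$, and let $Q\succeq\alpha e_0e_0^\top$ have trace one. Put $q=Q_{00}$, and let $(z,z_\perp)\sim N(0,Q)$. Assume that either $\mu=0$ and $0<t\le1.1$, or $q\le0.59$ and $0<t\le0.85$. Then*

$$(1-\alpha)\ln\frac{\mathbb Ef(z,\|z_\perp\|^2)}{\mathbb Ef(z,1-q)}\le\frac{t^2}4\big(\|Q\|_F^2-q^2\big).$$

*Proof.* **Derivatives.** We may assume $s>0$ throughout, by adding a constant to $s$ and letting it tend to zero. The maximizer in $f(z,s)$ is $m=z/y'$, $c=\sqrt s/y$. Here $y'=y+2\nu$, and $y\ge\sqrt s$ solves $z^2/y'^2+s/y^2=1$.

We have $f_s=tf/(2y)$. Implicit differentiation and $m^2/y'+c^2/y\le1/y$ give $y_s\ge1/(2y)$ and $zy_z\ge z^2y/y'^2$. Therefore

$$f_{ss}\le\frac{t(ty-1)}{4y^3}f\le\frac{t^4}{27}f,\qquad zf_{sz}\le\frac{t^2z^2f}2\cdot\frac1{yy'}\Big(1-\frac1{ty'}\Big)\le\frac{t^2z^2f}2\,\Gamma. \tag{8}$$

One may take $\Gamma=t/(4\sqrt s)$ in general, and $\Gamma=4t^2/27$ if $\mu=0$.

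**Tilted moments.** Suppose a standard Gaussian vector is reweighted by a function whose logarithm is $t$-Lipschitz. Integration by parts shows that the tilted second moment $x$ of any unit linear form satisfies $x\le1+t\sqrt x$. So second moments of linear forms grow by a factor of at most

$$K:=\tfrac14\big(t+\sqrt{t^2+4}\big)^2 .$$

This applies to both interpolations below, since $\ln f$ is $t$-Lipschitz in $(z,\sqrt s)$ and $\operatorname{tr}Q=1$.

**Two interpolations.** Write

$$Q=\begin{pmatrix}q&b^\top\\ b&\Sigma\end{pmatrix},\qquad a=\frac b{\sqrt q},\qquad p=\|a\|^2,\qquad\Sigma'=\Sigma-aa^\top .$$

Then $z=\sqrt qZ$ and $z_\perp=aZ+\xi_1$, where $\xi_\theta$ is an independent Brownian motion with covariance $\theta\Sigma'$.

First let $\psi(\theta)=\mathbb Ef\big(z,\,1-q+\theta p(Z^2-1)\big)$ for $\theta\in[0,1]$. Integration by parts and (8) give

$$\psi'=p\,\mathbb E\big[zf_{sz}+2\theta pZ^2f_{ss}\big]\le K\Big(\frac{t^2\Gamma}2\|b\|^2+\frac{2\theta p^2t^4}{27}\Big)\psi .$$

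From $Q\succeq\alpha e_0e_0^\top$ we get $\|b\|^2\le(q-\alpha)(1-q)$. So along this interpolation, $s\ge1-q-p\ge(1-q)\alpha/q$. For $q\le0.59$, this exceeds $0.396^2$, and $\Gamma=t/1.584$ is admissible.

Next let $w_\theta=aZ+\xi_\theta$ and $s_\theta=\|w_\theta\|^2+(1-\theta)\operatorname{tr}\Sigma'$. Given $Z$, this is a martingale from $1-q+p(Z^2-1)$ to $\|z_\perp\|^2$. By Itô's formula,

$$\frac d{d\theta}\mathbb Ef(z,s_\theta)=2\,\mathbb E\big[f_{ss}\,w_\theta^\top\Sigma'w_\theta\big]\le\frac{2Kt^4}{27}\big(a^\top\Sigma'a+\theta\|\Sigma'\|_F^2\big)\,\mathbb Ef(z,s_\theta).$$

Integrating both inequalities bounds the logarithm in the statement by

$$\frac{t^2}4\Big(K\Gamma\cdot2\|b\|^2+\frac{4Kt^2}{27}\|\Sigma\|_F^2\Big).$$

For $t\le1.1$, we have $K<2.87$ and $4Kt^2/27<1$. In the second case of the lemma, $K<2.29$ and $(1-\alpha)K\Gamma<0.96$. Since $\|Q\|_F^2-q^2=2\|b\|^2+\|\Sigma\|_F^2$, the claim follows. ∎

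*Proof of Theorem 2.1(1).* **Rank reduction.** Dropping the $J$ term only increases $h$. Let unit vectors $v_i$ have a feasible Gram matrix $X$. Put $V_i=Gv_i/\|Gv_i\|$, where $G$ is a standard Gaussian matrix with $d$ rows.

Project $V_i$, in $L^2$, onto the linear functions of $G$. This gives $\mathbb EVV^\top=\kappa_dX+X'$, where $\kappa_d=(\mathbb E\|Gv_i\|)^2/d\to1$, and $X'\succeq0$ has diagonal $1-\kappa_d$. After a rotation, $V_i=x_ie_0$ for $i\in S$.

Let $B_v$ be the maximum of $H(V)$ over matrices with unit rows and $V_i=x_ie_0$ on $S$. For $d=d(\varepsilon)$ and $\|W\|\le3$, we have shown that $\mathrm{SDP}(v)\le B_v+\varepsilon n$ at every node. By Lemma B.4, it suffices to count nodes with large $B_v$ for GOE $W$.

**First moment.** Depths up to $0.226n$ contain $O(e^{R(u)n})$ nodes, by Lemma B.2. Fix a larger depth $\alpha n$. Cover the possible values of $Q_V$ by $O_{d,\delta}(1)$ balls of radius $\delta$, with centers $Q\succeq\alpha e_0e_0^\top$ of trace one.

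For each center, put $q=Q_{00}$. If $q\le0.59$, let $(t,\mu)$ be a minimizer in (2). Otherwise take the pair from Lemma B.2(2). In both cases $\Lambda\le0$ and $\Psi\le R(u)$, and Lemma B.7 applies.

Let $B_v^Q$ be the maximum restricted to the ball around $Q$, and apply Lemma B.5. In the exponent, add

$$\mu\Big(\sum_i(1-V_{i0}^2)-n(1-q)\Big)=O(\delta n),$$

and then drop the restriction on $Q_V$. The maximum now factors over the rows. Summing over the nodes of this depth gives

$$\frac1n\ln\sum_v\mathbb Ee^{tB_v^Q}\le-\frac{t^2\|Q\|_F^2}4-\mu(1-q)+\alpha\Big(\ln2+\frac{t^2q}2\Big)+(1-\alpha)\ln\mathbb Ef(z,\|z_\perp\|^2)+o_\delta(1).$$

By Lemma B.7, the right side is at most

$$\Psi+tu+(1-\alpha)\Lambda+o_\delta(1)\le R(u)+tu+o_\delta(1).$$

So the expected number of nodes with $B_v^Q\ge(u-\Delta-2\varepsilon)n$ is at most $e^{(R(u)+1.1(\Delta+2\varepsilon)+o_\delta(1))n}$. Sum over centers and depths, apply Markov's inequality, and rescale $\varepsilon$. ∎

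### B.4 Proof of Theorem 2.1, lower bound

Take $(q,t,\mu,\alpha,\beta)$ from Lemma B.3. Note that $\alpha<q$, since $\beta>\tau^2$. Let $\mathcal K=\langle\ln f\rangle-\ln\mathbb Ef\ge0$ be the relative entropy of the reweighted Gaussian. Using $\Lambda=0$, $\beta\langle c^2\rangle=\tau^2$ and (6), direct substitution gives

$$I:=\beta\mathcal K+\frac{\alpha t^2q}2-\frac{t^2q^2}4=\alpha\ln2-R(u). \tag{9}$$

Thus $\alpha(\ln2-t^2q/2)\ge R(u)-t^2q^2/4>0.098$. It follows that $\alpha>0.14$, and so $\beta<\ell_0^2$.

Let $W$ be GOE and $S=\{1,\dots,\lfloor\alpha n\rfloor\}$. For $\delta>0$ and $x\in\{\pm1\}^S$, put

$$B_x=\max\Big\{H(m)+\tau\sum_i\sqrt{1-m_i^2}\ :\ m\in[-1,1]^n,\ m_S=x,\ \big|\|m\|^2/n-q\big|\le\delta\Big\}.$$

**Lemma B.8.** *We have $I\ge0$. For large $n$, $\ \mathbb P\big(B_x\ge(u-\delta)n\big)\ge e^{-(I+\delta)n}$.*

*Proof.* By sign symmetry, assume $x=\mathbf 1$.

**One coordinate.** Draw a type: *fixed* with probability $\alpha$, and *free* otherwise. Let $(z_s)_{0\le s\le q}$ be a Brownian motion, reweighted by $e^{tz_q}$ for the fixed type and by $f(z_q)$ for the free type. Put $M_s=1$ for the fixed type. For the free type, put $M_s=\mathbb E[m(z_q)\mid z_s]$ under the reweighted law.

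By Girsanov's theorem, $dz_s=tM_s\,ds+d\mathsf B_s$ for a Brownian motion $\mathsf B$. For the free type, $dM_s=\vartheta_s\,d\mathsf B_s$, where

$$\vartheta_s=\mathbb E[\chi(z_q)\mid z_s]+t\operatorname{Var}(m(z_q)\mid z_s).$$

Since $\ell\ge\ell_0$ and $0\le\ell_0-\tau\le\tau/2$, (3) and (5) give $\chi\le(1-m^2)/\ell_0$. Also $t\le1/\ell_0$. Hence $0<\vartheta_s\le1/\ell_0$.

Let $\psi(s)=\mathbb EM_s^2$, averaged over both types. Then $\psi(0)=\alpha$, $\psi(q)=q$ and $0<\psi'\le\beta/\ell_0^2<1$. So the sequence $s_0=0$, $s_{j+1}=\psi(s_j)$ increases strictly to $q$.

Fix a large integer $K$. Put $M^{(0)}=0$ and, for $1\le j\le K$,

$$M^{(j)}=M_{s_{j-1}},\qquad\gamma_j=\sqrt{s_j-s_{j-1}},\qquad\phi_j=\frac{M^{(j)}-M^{(j-1)}}{\gamma_j},\qquad\zeta_j=\frac{z_{s_j}-z_{s_{j-1}}}{\gamma_j}.$$

We have $\mathbb E(M^{(j)})^2=s_j$, so the martingale differences $\phi_j$ are orthonormal. The variable $\phi_j$ depends only on the type and $\zeta_1,\dots,\zeta_{j-1}$. Given these, $\zeta_j$ has mean $t\gamma_jM^{(j)}$. Define

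$$\xi_j=\zeta_j-t\gamma_jM^{(j)}+\frac{t\gamma_j^2}{\sqrt2}\phi_j .$$

The map $\zeta\mapsto\xi$ is triangular and invertible. So $\phi_j$ is also a function of the type and $\xi_1,\dots,\xi_{j-1}$.

Let $\mathrm{KL}$ denote relative entropy with respect to the standard Gaussian law, averaged over the type. Shifting a law from mean $y$ to mean $y'$ changes it by $(y'^2-y^2)/2$. By the chain rule,

$$\mathrm{KL}(\xi)=\mathrm{KL}(\zeta)-\frac{t^2}4\sum_j\big(2\gamma_j^2s_j-\gamma_j^4\big)=\mathrm{KL}(\zeta)-\frac{t^2s_K^2}4 .$$

Data processing gives $\mathrm{KL}(\zeta)\le\beta\mathcal K+\alpha t^2q/2$. Hence

$$0\le\mathrm{KL}(\xi)\le I+t^2(q^2-s_K^2)/4. \tag{10}$$

Letting $K\to\infty$ proves $I\ge0$.

**The matrix.** Take independent standard Gaussian vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K\in\mathbb R^n$, and declare the coordinates in $S$ fixed. Evaluate $\phi_j$ coordinatewise. Apply Gram–Schmidt to obtain orthogonal vectors $\mathbf e_j$ of length $\sqrt n$, with an arbitrary measurable choice in degenerate cases. Define a symmetric $W$ successively by

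$$\mathbf e_j^\top W\mathbf e_j=\sqrt2\,\mathbf e_j^\top\boldsymbol\xi_j,\qquad\mathbf y^\top W\mathbf e_j=\mathbf y^\top\boldsymbol\xi_j\quad\text{for }\mathbf y\perp\mathbf e_1,\dots,\mathbf e_j .$$

On the remaining subspace, use the compression of an independent GOE matrix. Each $\mathbf e_j$ depends only on earlier vectors $\boldsymbol\xi_l$. By rotation invariance and induction, $W$ is GOE.

Let $\mathbf m\in[-1,1]^n$ be $M^{(K)}=\sum_j\gamma_j\phi_j$, evaluated coordinatewise. It equals one on $S$ and lies in the span of the $\mathbf e_j$.

Now change the measure so that the coordinates are independent copies of $\xi$, given their types. By the law of large numbers, $\|\mathbf m\|^2/n\to s_K$, and

$$\frac{H(\mathbf m)}n\to\sum_j\gamma_j\,\mathbb E\big[\xi_j(M^{(K)}-M^{(j)})\big]+\sum_j\frac{\gamma_j^2}{\sqrt2}\,\mathbb E[\xi_j\phi_j].$$

In the first sum we may replace $\xi_j$ by $\zeta_j$, by the martingale property. That sum then equals $\mathbb E[z_{s_K}M^{(K)}]-t\sum_j\gamma_j^2s_j$. The second sum is $\frac t2\sum_j\gamma_j^4$. So the limit is

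$$\mathbb E[z_{s_K}M^{(K)}]-\frac{ts_K^2}2\ \xrightarrow{K\to\infty}\ \beta\langle mz\rangle+\alpha tq-\frac{tq^2}2 .$$

Likewise, $\frac\tau n\sum_i\sqrt{1-\mathbf m_i^2}$ tends to $\beta\tau\langle c\rangle$. By (6), the two limits add up to $u$.

For large $K$, therefore, $B_x\ge(u-\delta)n$ w.h.p. under the changed measure. Under that measure, the log-likelihood ratio is $n(\mathrm{KL}(\xi)+o(1))$ w.h.p. The claim follows from (10). ∎

*Proof of Theorem 2.1(2).* By (9) and $I\ge0$, we have $\alpha\ge R(u)/\ln2>0.226$. Therefore

$$\alpha t^2+\beta/\ell_0^2\le0.226\cdot0.82^2+0.774/0.96^2<1. \tag{11}$$

Let $N=\#\{x:B_x\ge(u-\delta)n\}$. Lemma B.8 gives $\mathbb EN\ge e^{(R(u)-2\delta)n}$.

**A two-point bound.** Let $z,z'$ be centered jointly Gaussian with variance $q$ and covariance $s$. Let $\hat f$ and $\hat g$ be $f$ and $\cosh(z\sqrt{t/\ell_0})$, each normalized to have mean one.

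By Lemma B.1, $\mathbb E[\hat fk]\le\mathbb E[\hat gk]$ for every $k$ that is nondecreasing in $|z|$. Both $\mathbb E[\hat f(z')\mid z]$ and $\mathbb E[\hat g(z')\mid z]$ are even and convex, so they qualify. Applying the inequality twice gives

$$\mathbb E\hat f(z)\hat f(z')\le\mathbb E\hat g(z)\hat g(z')=\cosh(ts/\ell_0).$$

Since $\Lambda=0$, this reads $\mathbb Ef(z)f(z')\le4e^{t^2q}\cosh(ts/\ell_0)$.

**Second moment.** We have

$$\mathbb EN^2\le e^{-2t(u-\delta)n}\sum_{x,x'}\mathbb Ee^{t(B_x+B_{x'})}.$$

The sum $B_x+B_{x'}$ is a maximum over $V=(m,m')\in\mathbb R^{n\times2}$. Split its domain into $O(1/\delta)$ classes, on each of which

$$Q_V=\begin{pmatrix}q&s\\ s&q\end{pmatrix}+O(\delta)\quad\text{for some }|s|\le q .$$

Apply Lemma B.5, insert the multiplier $\mu$ for both columns as in Section B.3, and factor over rows. A fixed row, summed over its two signs, contributes $4e^{t^2q}\cosh(t^2s)$. A free row contributes $\mathbb Ef(z)f(z')$.

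Up to $o_\delta(1)$, the exponential rate of one class in $\mathbb EN^2$ is thus at most

$$2\Psi-\frac{t^2s^2}2+\alpha\ln\cosh(t^2s)+\beta\ln\cosh\frac{ts}{\ell_0}\le2R(u)+\frac{t^2s^2}2\Big(\alpha t^2+\frac\beta{\ell_0^2}-1\Big)\le2R(u),$$

by (11). The Paley–Zygmund inequality gives $\mathbb P(N\ge\mathbb EN/2)\ge e^{-no_\delta(1)}$.

**Balance and transfer.** Conjugate $W$ by an independent uniform diagonal sign matrix. This preserves its law and multiplies the coordinates of each maximizer by independent signs. Each maximizer becomes balanced with probability $1-o(1)$. So with probability $e^{-no_\delta(1)}$, at least $\mathbb EN/4$ nodes reach the value $(u-\delta)n$ through a balanced extension.

The constant $\eta$ of Lemma B.4 does not depend on $\delta$. Choose $\delta\le\varepsilon$ so small that this probability exceeds $e^{-\eta n}$. For the original weights, w.h.p. at least $e^{(R(u)-O(\varepsilon))n}$ nodes then have a balanced extension of value at least $(u-O(\varepsilon))n$ with $\|m\|^2/n=q+O(\varepsilon)$. Lemma B.6 gives $\mathrm{SDP}^+\ge(u-O(\varepsilon))n$ at each of them. Rescaling $\varepsilon$ completes the proof. ∎

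### B.5 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Let $\varepsilon'>0$ be small. By Lemma B.4, w.h.p. $|\mathrm{OPT}-P_\star n|\le\varepsilon'n$.

(1) Every branched node has $\mathrm{SDP}\ge(P_\star-\Delta-\varepsilon')n$. Apply Theorem 2.1(1) with $u=P_\star$, and note that $1.1/\ln2<1.6$.

(2) Apply Theorem 2.1(2) with $u=P_\star+3\varepsilon'$ and error $\varepsilon'$. The resulting nodes and all their ancestors have $\mathrm{SDP}^+\ge\mathrm{OPT}+1$. None of them is pruned, so all are evaluated. The continuity of $R$ gives the claim.

(3) Argue as in (2), with a fixed $u\in[0.763,P_\star)$ such that $u+\Delta>P_\star$. Then use $R(u)>R(P_\star)$. ∎

*Proof of Theorem 2.3.* Fix $\alpha<1-P_\star^{2/3}$ and $k=\lfloor\alpha n\rfloor$. Condition on the instance and on the tree that the search produces. Extend the tree arbitrarily below pruned nodes, so that it is complete to depth $k$.

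Draw $\sigma\in\{\pm1\}^n$ uniformly, and follow it to a node $(S,x)$ of depth $k$. Each of the $2^k$ nodes is equally likely. The extension of $x$ by zeros is $\bar x=\mathbb E[\sigma\mid S,x]$. Since $W$ has zero diagonal, $H(\bar x)=\mathbb E[H(\sigma)\mid S,x]$. On $\|W\|\le3$, Jensen's inequality gives

$$\mathbb EH(\bar x)^2\le\tfrac12\|W\|_F^2=O(n),\qquad\mathbb E\Big(\sum_i\bar x_i\Big)^2\le n .$$

So for all but an $o(1)$ fraction of these nodes, $\bar x$ is a balanced extension and $|H(\bar x)|\le n^{2/3}$. Lemma B.6 holds for all sets $S$ at once. With $m=\bar x$ and small $\varepsilon$, it gives

$$\mathrm{SDP}^+(S,x)\ge\big((1-\alpha)^{3/2}-2\varepsilon\big)n\ge\mathrm{OPT}+1 .$$

No ancestor of such a node was pruned, so the node belongs to the original tree. Hence $T(U)\ge(1-o(1))2^k$. Finally, $1-0.7632^{2/3}>0.164$. ∎
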